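\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Approximate Hierarchical Clustering via\\ Sparsest Cut and Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charikar and Chatziafratis, and independently Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu, proved that recursively taking $\alpha$-approximate sparsest cuts gives an $O(\alpha)$-approximation for Dasgupta's hierarchical clustering cost. We prove this by counting one set of vertex triples in two ways. The proof uses no induction, no sum over levels and no balanced cut of the optimal tree. It gives the original factor $8\alpha$, and changing one threshold gives the factor $27\alpha/4$ of Cohen-Addad et al. Reweighting the triples gives the theorem for generalized cost functions. For the variant of the algorithm based on edge expansion, the count gives $4\alpha$, which we show is tight. Finally, the same count bounds the output against the spreading metric SDP.
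\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical Clustering (HC) asks for a nested family of clusters in which similar data points stay together as long as possible. The input is a graph $G=(V,E,w)$ on $n\ge2$ vertices with similarities $w_{ij}=w_{ji}\ge0$, where $w_{ij}=0$ if $i=j$ or $ij\notin E$. The output is a rooted tree $T$ with leaf set $V$. A \emph{cluster} of $T$ is the set of leaves below a node. Let $d_T(i,j)$ be the size of the smallest cluster containing both $i$ and $j$. Dasgupta~\cite{Das16} proposed minimizing
\begin{equation}\label{eq:cost}
\cost(T)=\sum_{ij\in E}w_{ij}\,d_T(i,j),
\end{equation}
and more generally, for a strictly increasing function $f$ with $f(0)=0$,
\begin{equation}\label{eq:gencost}
\cost_f(T)=\sum_{ij\in E}w_{ij}\,f(d_T(i,j)).
\end{equation}

Write $w(B_1,B_2)$ for the total weight between disjoint sets $B_1$ and $B_2$. The \emph{sparsity} of the cut $(B_1,B_2)$ is $w(B_1,B_2)/(|B_1||B_2|)$. The Recursive Sparsest Cut (RSC) algorithm starts from $V$. It splits every non-singleton cluster $A$ along a cut whose sparsity is at most $\alpha$ times the minimum in the induced graph $G[A]$. One can achieve $\alpha=O(\sqrt{\log n})$ in polynomial time~\cite{ARV09}.

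The main theorem of Charikar and Chatziafratis~\cite{CC17} says that RSC is an $O(\alpha)$-approximation for~\eqref{eq:cost}, with a corresponding guarantee for~\eqref{eq:gencost}. Our purpose is to give a simpler proof.

\subsection{Related Work}

Dasgupta~\cite{Das16} proved the ratio $O(\alpha\log n)$ for RSC, and Roy and Pokutta~\cite{RP16} obtained $O(\log n)$ by rounding a linear program. We know of two proofs of the ratio $O(\alpha)$.

Charikar and Chatziafratis~\cite{CC17} obtain $8\alpha$. They write the optimal cost as a sum over levels $t$, where level $t$ is the partition into maximal optimal clusters of size at most $t$. The split of a cluster of size $r$ is compared with level $r/2$, and its cost is then spread over an interval of levels. A disjointness argument shows that no level is overcharged. For~\eqref{eq:gencost} they use a second charging scheme, with different intervals and a telescoping sum along a chain of clusters.

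Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19} obtain $27\alpha/4$. They extract a balanced cut from the optimal tree, compare it with the algorithm's cut, and charge the cost of the split to its edges. An induction along the recursion bounds the charge that each edge accumulates.

Recent extensions to other objectives~\cite{AT26} and to partition trees~\cite{KPW26} follow the charging argument of~\cite{CC17}. An analysis of the related algorithm that uses balanced cuts appears in~\cite{ACLMW22}. Wang and Wang~\cite{WW18} used triples of vertices for a different purpose, namely to rewrite the cost of a single tree.

\subsection{Our results and structure of the paper}

Section~\ref{sec:main} contains the whole proof of the main theorem, for weighted graphs, and relies on no outside result. Section~\ref{sec:gen} treats~\eqref{eq:gencost}, with the same constant as in~\cite{CC17}.

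The later sections are not needed for these proofs. Section~\ref{sec:tight} shows that the count gives the exact approximation ratio when sparsity is replaced by edge expansion; we have not seen that lower bound elsewhere. Section~\ref{sec:sdp} recovers the bound of~\cite{CC17} on the integrality gap of their SDP for~\eqref{eq:cost}. It uses a standard rounding theorem, stated in Appendix~\ref{sec:prelim}. We do not revisit the hardness result of~\cite{CC17}.

Two ingredients come from the earlier proofs. We test the algorithm's cut against optimal clusters of at most half the size, as in~\cite{CC17}. We also bound the total charge edge by edge, as in~\cite{CKMM19}. The new step is to attach a \emph{third vertex} to each charge. When a split charges a pair $(i,j)$, it does so once for every vertex $k$ that it separates from $i$. Each $k$ is separated from $i$ only once, and all the vertices $k$ used for $(i,j)$ lie in one small cluster. So the total charge is at most the size of that cluster. This observation replaces the sum over levels in~\cite{CC17} and the induction in~\cite{CKMM19}.

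\section{Simpler Analysis for Recursive Sparsest Cut (RSC)}

Let $T$ be the output of RSC and let $T^*$ be any tree on $V$, binary or not. Write $d=d_T$ and $d^*=d_{T^*}$. We apply the following fact once to each tree.
\begin{quote}
$(\star)$\quad For real $t\ge1$, being at distance at most $t$ is an equivalence relation on $V$ whose classes have size at most $t$.
\end{quote}
Indeed, the classes are the maximal clusters of size at most $t$.

\subsection{Analysis of RSC by counting triples}\label{sec:main}

Call an ordered triple $(i,j,k)$ of vertices \emph{good} if $k\ne i$ and
\[
d(i,k)<2\,d^*(i,j).
\]
Give it weight $w_{ij}$, and let $W$ be the total weight of the good triples.

\begin{claim}\label{claim:upper}
$W\le4\,\cost(T^*)$.
\end{claim}

\begin{proof}
By $(\star)$ for $T$, an ordered pair $(i,j)$ has at most $2d^*(i,j)$ choices of $k$, and each edge gives two ordered pairs.
\end{proof}

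\begin{claim}\label{claim:lower}
$W\ge\cost(T)/(2\alpha)$.
\end{claim}

\begin{proof}
Group the good triples by the split of $T$ that separates $i$ from $k$. Fix a split $A=B_1\cup B_2$, of sparsity $\sigma$, and let $r=|A|$. It contributes $r\,w(B_1,B_2)$ to $\cost(T)$.

By $(\star)$ for $T^*$, the relation $d^*\le r/2$ divides $A$ into pieces of size at most $r/2$. Every cut of $G[A]$ has sparsity at least $\sigma/\alpha$, so summing over the pieces $C$ gives
\begin{equation}\label{eq:local}
\sum_{\substack{(i,j)\in A^2\\ d^*(i,j)>r/2}}w_{ij}
=\sum_C w(C,A\setminus C)
\ge\sum_C\frac{\sigma}{\alpha}\,|C|\,\frac r2
=\frac{\sigma r^2}{2\alpha}.
\end{equation}
Each pair $(i,j)$ on the left forms a good triple with every $k$ on the other side of the split from $i$, because then $d(i,k)=r$. There are at least $\min(|B_1|,|B_2|)\ge|B_1||B_2|/r$ such $k$. The group therefore has weight at least
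\[
\frac{\sigma r^2}{2\alpha}\cdot\frac{|B_1||B_2|}{r}=\frac{r\,w(B_1,B_2)}{2\alpha}.
\]
Summing over the splits proves the claim.
\end{proof}

\begin{theorem}[\cite{CC17}]\label{thm:main}
On every weighted graph, RSC is an $8\alpha$-approximation for the cost function~\eqref{eq:cost}.
\end{theorem}

\begin{proof}
By the two claims, $\cost(T)\le2\alpha W\le8\alpha\,\cost(T^*)$.
\end{proof}

\begin{remark}\label{rem:const}\normalfont
To get the constant of~\cite{CKMM19}, define good triples by $d(i,k)<\frac32d^*(i,j)$ instead. Then $W\le3\,\cost(T^*)$. The pieces are now those of $d^*\le2r/3$, and
\[
\sum_C|C|\,|A\setminus C|\ge\tfrac49r^2 .
\]
To see this, let $c$ be the size of the largest piece. If $c\le r/2$, the sum is at least $r^2/2$. Otherwise $r/2<c\le2r/3$, and the sum is at least $2c(r-c)\ge4r^2/9$. So $4/9$ replaces $1/2$ in~\eqref{eq:local}, and $\cost(T)\le\frac94\alpha W\le\frac{27}4\alpha\,\cost(T^*)$.
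\end{remark}

\subsection{The Generalized Cost Function}\label{sec:gen}

As in~\cite{CC17}, the guarantee for~\eqref{eq:gencost} depends on
\[
c_f=\max_{2\le r\le n}\frac{f(r)}{f(\lfloor r/2\rfloor)-f(\lfloor r/4\rfloor)}.
\]
(We omit $r=1$, where the denominator vanishes.) Keep the good triples of Claims~\ref{claim:upper} and~\ref{claim:lower}, but give $(i,j,k)$ the weight $w_{ij}\,f(d(i,k))/d(i,k)$. Let $W_f$ be their total weight.

\begin{claim}\label{claim:gen}
$W_f\le4c_f\,\cost_f(T^*)$.
\end{claim}

\begin{proof}
Fix $(i,j)$. Let $k$ range over the vertices that make $(i,j,k)$ good, and put $r_k=d(i,k)$. By the definition of $c_f$,
\[
\sum_k\frac{f(r_k)}{r_k}\le c_f\sum_k\ \sum_{r_k/4<t\le r_k/2}\frac{f(t)-f(t-1)}{r_k},
\]
where $t$ is an integer. Only values $1\le t<d^*(i,j)$ occur. A given $t$ occurs only when $2t\le r_k<4t$. By $(\star)$ this holds for at most $4t$ vertices $k$, and each has $1/r_k\le1/(2t)$. Hence the right side is at most
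\[
2c_f\sum_{1\le t<d^*(i,j)}\bigl(f(t)-f(t-1)\bigr)\le2c_f\,f(d^*(i,j)).
\]
Multiply by $w_{ij}$ and sum over ordered pairs.
\end{proof}

\begin{theorem}[\cite{CC17}]\label{thm:gen}
On every weighted graph, RSC is an $8c_f\alpha$-approximation for the cost function~\eqref{eq:gencost}.
\end{theorem}

\begin{proof}
In the proof of Claim~\ref{claim:lower}, the weight of the group of a split is now multiplied by $f(r)/r$. So is the contribution of that split to the cost. Thus $\cost_f(T)\le2\alpha W_f$, and Claim~\ref{claim:gen} finishes the proof.
\end{proof}

\section{Tightness of the Count and Edge Expansion}\label{sec:tight}

The \emph{edge expansion} of a cut is $w(B_1,B_2)/\min(|B_1|,|B_2|)$. Let REE be the variant of RSC in which every split minimizes edge expansion within a factor $\alpha\ge1$. For this variant the count gives the best possible constant. The factor $4$, and the inverse-square weights used below, have counterparts for min sum set cover~\cite{FLT04}.

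\begin{theorem}\label{thm:tight}
REE is a $4\alpha$-approximation for~\eqref{eq:cost}. For every $\epsilon>0$, there is a weighted graph and a hierarchy that is a valid output of both REE and RSC and costs at least $4\alpha-\epsilon$ times the optimum.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose the split in the proof of Claim~\ref{claim:lower} has edge expansion $h$. Each piece has $w(C,A\setminus C)\ge h|C|/\alpha$, so the sum in~\eqref{eq:local} is at least $hr/\alpha$. Multiplying by $\min(|B_1|,|B_2|)$ shows that the group has weight at least $r\,w(B_1,B_2)/\alpha$. Hence $\cost(T)\le\alpha W\le4\alpha\,\cost(T^*)$.

\emph{The graph.} Take a center $o$ and vertices $(a,b)$ for $1\le a\le p$ and $1\le b\le m$. The vertices with a given $b$ form a \emph{branch}, whose \emph{hub} is $(1,b)$. Join the hub to $o$ with weight $1/b^2$. For $a\ge2$, join $(a,b)$ to its hub with weight $\alpha/(ab^2)$. Let $T$ split off the vertices $(a,b)$ one at a time, in nonincreasing order of $ab^2$. Each hub is the last vertex of its branch to go.

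\emph{The splits are valid.} Suppose a vertex with $ab^2=\tau$ is split off from a cluster $A$ of size $r$. It is a leaf of $G[A]$, so the cut has weight at most $\alpha/\tau$. On the other hand,
\[
w(C,A\setminus C)\ge|C|/\tau\qquad\text{for all }C\subseteq A\setminus\{o\}.
\]
We check this branch by branch. Branch $b'$ has at most $\tau/b'^2$ vertices in $A$. If its hub is in $C$, the edge to $o$ of weight $1/b'^2$ pays for all of them. If not, each of its vertices in $C$ has its own cut edge of weight at least $1/\tau$. So every cut of $G[A]$ has edge expansion at least $1/\tau$ and sparsity at least $1/(\tau(r-1))$. The chosen split is within a factor $\alpha$ of both bounds.

\emph{The costs.} Fix $p$ and $\alpha$, and let $m\to\infty$. Put $S=\sum_{a=1}^pa^{-1/2}$. When $(a,b)$ is split off, all $(a',b')$ with $b'<b\sqrt{a/a'}$ are still present. If $b\le m/\sqrt p$, there are at least $b\sqrt a\,S-p$ of them. Therefore
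\[
\cost(T)\ge\sum_{a=2}^p\ \sum_{b\le m/\sqrt p}\frac{\alpha\,(b\sqrt a\,S-p)}{ab^2}
=\alpha S(S-1)\ln m-O(1).
\]
Let $T^*$ split off whole branches in the order $b=m,\dots,1$, and then split each branch arbitrarily. Then
\[
\cost(T^*)\le\sum_{b=1}^m\frac{(pb+1)+\alpha p^2}{b^2}=p\ln m+O(1).
\]
The ratio of these bounds tends to $\alpha S(S-1)/p$. Since $S\sim2\sqrt p$, this tends to $4\alpha$ as $p\to\infty$.
\end{proof}

\section{Comparing RSC with the SDP}\label{sec:sdp}

\subsection{The relaxation}

The spreading metric SDP of~\cite{CC17} has an $\ell_2^2$ semimetric $x^t$ on $V$ for each $t=1,\dots,n-1$ (see Appendix~\ref{sec:prelim}). Of its other constraints we need only
\[
0\le x^{n-1}_{ij}\le\dots\le x^1_{ij}\le1,
\qquad
\sum_{j\in V}x^t_{ij}\ge n-t .
\]
It minimizes $\mathrm{val}(x)=\sum_{t=1}^{n-1}\sum_{ij\in E}w_{ij}x^t_{ij}$. A tree $T^*$ gives the feasible solution $x^t_{ij}=\mathbf 1[d^*(i,j)>t]$, of value at most $\cost(T^*)$.

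\subsection{$O(\sqrt{\log n})$ integrality gap}

The proof in~\cite{CC17} rounds this SDP with the balanced partitioning algorithm of~\cite{KNS09}. Counting triples shows that RSC itself attains the bound.

\begin{theorem}\label{thm:sdp}
Let $T$ be the output of RSC when it uses the cuts of Theorem~\ref{thm:arv}. Then $\cost(T)\le8\beta\,\mathrm{val}(x)$ for every feasible $x$, where $\beta=O(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Give every triple $(i,j,k)$ with $k\ne i$ the weight $w_{ij}\,x_{ij}^{\lfloor d(i,k)/2\rfloor}$, and let $W_x$ be the total.

List the vertices by increasing $d$-distance from $i$, starting with $i$. By $(\star)$, the $\ell$th vertex is at distance at least $\ell$. So
\[
\sum_{k\ne i}x_{ij}^{\lfloor d(i,k)/2\rfloor}\le\sum_{\ell=2}^nx_{ij}^{\lfloor\ell/2\rfloor}\le2\sum_{t=1}^{n-1}x^t_{ij},
\]
which gives $W_x\le4\,\mathrm{val}(x)$.

Now fix a split $A=B_1\cup B_2$ of sparsity $\sigma$, with $r=|A|$ and $t=\lfloor r/2\rfloor$. For $i\in A$ we have $\sum_{j\in A}x^t_{ij}\ge(n-t)-(n-r)\ge r/2$. Theorem~\ref{thm:arv} then gives the analogue of~\eqref{eq:local}:
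\[
\sum_{(i,j)\in A^2}w_{ij}x^t_{ij}\ge\frac\sigma\beta\sum_{(i,j)\in A^2}x^t_{ij}\ge\frac{\sigma r^2}{2\beta}.
\]
The split separates each $i\in A$ from at least $|B_1||B_2|/r$ vertices $k$, so its group of triples has weight at least $r\,w(B_1,B_2)/(2\beta)$. Hence $W_x\ge\cost(T)/(2\beta)$.
\end{proof}

\section{Conclusion and Further Research}

The guarantee for RSC follows from counting the triples with $d(i,k)<2d^*(i,j)$, first by the pair $(i,j)$ and then by the split that separates $i$ from $k$. The generalized cost function and the SDP bound need only different weights on the triples.

For edge expansion the count determines the worst-case ratio. For sparsity, Theorem~\ref{thm:tight} and Remark~\ref{rem:const} place it between $4\alpha$ and $27\alpha/4$. We do not know its value even for exact cuts on edge-weighted trees, a question noted by H{\o}gemo~\cite{Hog24}.

\appendix
\section{Preliminaries}\label{sec:prelim}

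This appendix is used only in Section~\ref{sec:sdp}.

\textsc{Sparsest Cut.} An \emph{$\ell_2^2$ semimetric} on a set $A$ is a function $\rho_{ij}=\|v_i-v_j\|_2^2$, for Euclidean vectors $(v_i)_{i\in A}$, that satisfies the triangle inequality. Its restriction to a subset is again an $\ell_2^2$ semimetric. The Arora--Rao--Vazirani algorithm compares its cut with the minimum of $\sum w_{ij}\rho_{ij}/\sum\rho_{ij}$ over all nonzero such $\rho$. We use its guarantee in the following form.

\begin{theorem}[\cite{ARV09}]\label{thm:arv}
There is $\beta=O(\sqrt{\log n})$ with the following property. Every weighted graph on a vertex set $A$ with $2\le|A|\le n$ has a cut whose sparsity $\sigma$ satisfies
\[
\sigma\sum_{(i,j)\in A^2}\rho_{ij}\le\beta\sum_{(i,j)\in A^2}w_{ij}\rho_{ij}
\]
for every $\ell_2^2$ semimetric $\rho$ on $A$. Such a cut can be found in randomized polynomial time.
\end{theorem}

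\end{document}
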